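# Minimax Rates for Online Instrumental Variable Regression with Adversarial Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study instrumental variable (IV) regression, and conditional moment models in general, when the instruments arrive online and may be chosen by an adversary. With i.i.d. data, a hypothesis class $\mathcal H$ and a test class $\mathcal F$ cost $\log|\mathcal H|+\log|\mathcal F|$ (Dikkala et al., 2020). In ordinary regression, entropy bounds of this kind survive adversarial covariates. Whether they survive adversarial instruments has been open.

We show that they do not, and we determine the correct rates. For finite classes, the minimax cumulative error is the *product* $\Theta(\log|\mathcal H|\log|\mathcal F|)$. For classes with sup-norm entropies $\delta^{-p}$ and $\delta^{-q}$, it is $\widetilde\Theta(T^{r/(r+2)})$ with $r=q+(p-2)_+$, while i.i.d. instruments allow $r=\max\{q,p-2\}$. Thus adversarial instruments change the polynomial rate exactly when $p>2$. The upper bounds use a proper learner and allow an adaptive adversary. The lower bounds hold for improper learners and an oblivious adversary.

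We also settle the linear model with $d$ treatments and $k\ge d$ instruments. For any instrument sequence fixed in advance, a polynomial-time algorithm has error $\widetilde O(\sqrt{dk})$ with no assumption on instrument strength. This is optimal up to logarithmic factors.

## 1 Introduction

Newey and Powell (2003) studied nonparametric IV regression as the problem of finding $h^\star$ with $\mathbb E[h^\star(x)-y\mid z]=0$. Here the treatment $x$ may be confounded with the outcome $y$, and $z$ is an instrument. For general function classes, the standard method searches over hypotheses $h\in\mathcal H$ and checks each one against test functions $f\in\mathcal F$ (Lewis and Syrgkanis, 2018; Dikkala et al., 2020). Accuracy is measured by the *projected error* $\mathbb E[h(x)-y\mid z]^2$. For finite classes and $n$ i.i.d. samples, its mean is $O((\log|\mathcal H|+\log|\mathcal F|)/n)$.

Instruments such as subsidies and recommendations are often set sequentially, in response to earlier outcomes. In well-specified regression this does no harm: exponential weights on a sup-norm cover gives the same guarantee for every covariate sequence (see Rakhlin and Sridharan, 2014). Much less is known under confounding. Della Vecchia and Basu (2025) analyzed online two-stage least squares in linear models under a relevance condition. Chen et al. (2024) and Fonseca et al. (2024) gave stochastic gradient methods for i.i.d. data. To our knowledge, no minimax rate was known for adversarial instruments.

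A related difficulty arises in reinforcement learning, where the Bellman equation is a conditional moment restriction. Agarwal and Zhang (2022), Foster et al. (2023) and Liu et al. (2025) developed two-layer online estimators for it. The last of these has error $O(\log^2|\mathcal H|)$ on a finite class. These results do not say whether the second logarithm is necessary. For nonparametric classes that question affects the exponent of $T$.

Our contributions are as follows.

- **Finite classes.** The minimax error is $\Theta(\min\{T,\log|\mathcal H|\log|\mathcal F|\})$ whenever $|\mathcal F|\ge4\log_2^2|\mathcal H|$. No algorithm attains the additive i.i.d. rate.
- **Nonparametric classes.** Applying the finite-class bound to covers gives $r=p+q$, which is never optimal. We attain $r=q+(p-2)_+$ with a multiscale algorithm and prove a matching lower bound. For $p\le2$, the rate does not depend on $p$.
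- **Linear models.** The minimax error is $\widetilde\Theta(\sqrt{dk})$, and it is attained in polynomial time.

Appendix A tabulates these bounds next to earlier ones.

For general classes, "minimax" refers to the worst case over all classes of the given size or entropy, so a particular pair of classes may be easier. Our algorithm for general classes enumerates covers and is not computationally efficient.

## 2 Preliminary

A conditional moment model consists of an instrument space $\mathcal Z$, an observation space $\mathcal O$, and an unknown kernel $P(\cdot\mid z)$ on $\mathcal O$. Each $h\in\mathcal H$ has a known moment function $\psi_h:\mathcal O\to\mathbb R$. Define
$$m_h(z)=\mathbb E_{o\sim P(\cdot\mid z)}[\psi_h(o)].$$
IV regression is the case $o=(x,y)$ and $\psi_h(o)=h(x)-y$.

In round $t=1,\dots,T$, the learner chooses a distribution $\rho_t$ over hypotheses. The adversary then chooses $z_t$, and the learner observes $z_t$ and $o_t\sim P(\cdot\mid z_t)$. The cumulative projected error is
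$$\mathbf{Est}=\sum_{t=1}^T\mathbb E_{h\sim\rho_t}\big[m_h(z_t)^2\big].$$
An *adaptive* adversary may use $P$, $\rho_t$ and the history. An *oblivious* adversary fixes $z_1,\dots,z_T$ in advance. A *proper* learner supports $\rho_t$ on $\mathcal H$. In IV regression, an *improper* learner may use arbitrary functions of $x$.

We assume $T\ge2$. The notations $\lesssim$ and $O(\cdot)$ hide constants that may depend on the entropy exponents, and a tilde also hides logarithmic factors. We write $(a)_+=\max\{a,0\}$.

### 2.1 Existing Results and Open Questions

A single observation gives an unbiased estimate of $m_h(z_t)$, but not of its square. Two-layer estimators therefore run a separate regression for each $m_h$. Liu et al. (2025) bound the total weighted error of these regressions by a multiple of $\sum_h\max_t\rho_t(h)$. They cancel this sum by penalizing a hypothesis whenever its weight reaches a new maximum. The result is a product of two logarithms.

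A similar product appears in Foster et al. (2024), who convert offline estimators into online ones. They show that it is necessary for a learner that sees only the outputs of an offline oracle. In their setting, a learner that sees the data avoids it.

Two questions remain. Is the product necessary for a learner that sees all the data? And what is the optimal rate for infinite classes?

## 3 Settings and Assumptions

### 3.1 General Classes

Let $\mathrm{dist}(h,h')=\|\psi_h-\psi_{h'}\|_\infty$. In IV regression this is $\|h-h'\|_\infty$.

**Assumption 1 (Boundedness).** For all $h,h'\in\mathcal H$, we have $\|\psi_h\|_\infty\le1$ and $\mathrm{dist}(h,h')\le1$.

This holds in IV regression when $h$ and $y$ take values in $[-\frac12,\frac12]$.

**Assumption 2 (Closedness).** The learner knows a class $\mathcal F$ of functions $\mathcal Z\to[-1,1]$ such that $m_h\in\mathcal F$ for all $h\in\mathcal H$.

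**Assumption 3 (Realizability).** Some $h^\star\in\mathcal H$ satisfies $m_{h^\star}\equiv0$.

These are the usual conditions in the i.i.d. theory. The map $h\mapsto m_h$ is unknown to the learner.

Let $\mathcal N(\mathcal H,\delta)$ and $\mathcal N(\mathcal F,\delta)$ be the covering numbers in $\mathrm{dist}$ and in the sup norm, with centers in the class. We say that the classes have *entropy exponents* $p,q>0$ if, for all $\delta\in(0,1]$,
$$\log\mathcal N(\mathcal H,\delta)\lesssim\delta^{-p}\qquad\text{and}\qquad\log\mathcal N(\mathcal F,\delta)\lesssim\delta^{-q}.$$

### 3.2 Linear Models

A random vector $w$ is *$s^2$-subgaussian* if $\mathbb Ee^{\langle a,w\rangle}\le e^{s^2\|a\|^2/2}$ for all $a$. Such a vector has mean zero and covariance at most $s^2I$.

**Assumption 4 (Linear IV).** The adversary is oblivious, $z_t\in\mathbb R^k$ and $\|z_t\|\le1$. For some $d\le k$,
$$x_t=\Theta^\top z_t+u_t\in\mathbb R^d,\qquad y_t=\beta^\top x_t+e_t,$$
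where $\|\Theta\|_{\rm op}\le1$ and $\|\beta\|\le1$. The vectors $(u_t,e_t)$ are independent across rounds and $1$-subgaussian.

The noises $u_t$ and $e_t$ may be correlated, and their law may depend on $z_t$. The learner outputs $\beta_t\in\mathbb R^d$, so $\mathbf{Est}=\sum_t(z_t^\top\Theta(\beta_t-\beta))^2$.

## 4 General Framework

For two nearby hypotheses, the difference $\psi_h-\psi_{h'}$ has a small range, so its conditional mean is cheap to learn. We therefore arrange the hypotheses in a tree and run one regression per node. Chaining was used for online regression with observed losses by Gaillard and Gerchinovitz (2015).

**Definition 1 (Chaining tree).** A chaining tree has levels $l=0,\dots,L$, where $L\ge1$. It has one root and $N_l$ nodes at level $l$, and all its leaves are at level $L$. Each node $v$ carries a hypothesis $h_v\in\mathcal H$. With $B_l=2^{1-l}$, every node $v$ at level $l\ge1$ satisfies $\mathrm{dist}(h_v,h_{\mathrm{parent}(v)})\le B_l$. The complexity of the tree is
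$$\mathcal C=\sum_{l=0}^L4^{-l}\log(2LN_l).$$

We identify a leaf with its hypothesis and a node with the set of leaves below it. For a distribution $\rho$ on the leaves, $\rho(v)$ is the mass of that set.

Let $\xi_v=\psi_{h_v}-\psi_{h_{\mathrm{parent}(v)}}$, with $\xi_v=\psi_{h_v}$ at the root, and let $\mu_v(z)=\mathbb E[\xi_v(o)\mid z]$. Then $|\xi_v|\le B_l$ at level $l$, and every leaf satisfies $m_h=\sum_{v\ni h}\mu_v$.

Fix $\epsilon\ge0$ and an $\epsilon$-cover $\mathcal F_\epsilon$ of $\mathcal F$ of size $M$. Let $\mathcal G_0=\mathcal F_\epsilon$. For $l\ge1$, let $\mathcal G_l$ consist of the differences of two members of $\mathcal F_\epsilon$, clipped to $[-B_l,B_l]$. Then $|\mathcal G_l|\le M^2$. By Assumption 2, each node $v$ at level $l$ has some $f_v\in\mathcal G_l$ with $\|f_v-\mu_v\|_\infty\le2\epsilon$.

For a node $v$ at level $l$, set
$$R_v=8B_l^2\log(2M^2),\qquad \iota_v=\tfrac12(L+1)R_v.$$
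Let $\mathrm{KL}_l$ be the KL divergence between the distributions induced on level $l$, and define
$$D(\rho',\rho)=\sum_{l=1}^L4^{3-l}\,\mathrm{KL}_l(\rho',\rho),\qquad \phi(a,W)=\int_0^a\Big(\log\frac sW\Big)_+ds.$$

> **Algorithm 1: Chained moment estimation**
>
> Define $\rho_1$ by drawing uniformly a level in $\{1,\dots,L\}$, then a node at that level, then a leaf below that node.
>
> For $t=1,\dots,T$:
> 1. Output $\rho_t$ and set $W_t(v)=\max_{s\le t}\rho_s(v)$.
> 2. Observe $z_t$. Obtain $\hat\mu_t(v)$ from Algorithm 2 at each node, and set $g_t(h)=\sum_{v\ni h}\hat\mu_t(v)$.
> 3. Observe $o_t$ and pass $\xi_v(o_t)$ to node $v$.
> 4. Update
> $$\rho_{t+1}=\operatorname*{argmin}_\rho\Big\{\langle\rho,g_t^2\rangle+D(\rho,\rho_t)+\sum_v\iota_v\,\phi\big(\rho(v),W_t(v)\big)\Big\}.\tag{1}$$

The prior satisfies $\rho_1(v)\ge1/(LN_l)$ at level $l$. The divergence $D$ comes from a multiscale entropy of the type used by Bubeck et al. (2019).

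The last term of (1) is an implicit version of the running-maximum penalty of Liu et al. (2025). We apply it to whole subtrees, at a price proportional to their squared radius. The loss $g_t^2$ does not contain the noisy residual $\psi_h(o_t)$. This is what allows level $l$ to use a learning rate of order $4^l$.

### 4.1 Regression at a Node

Each node needs two guarantees. One is weighted by $\rho_t(v)$ and controls the learner's error. The other is unweighted and controls the estimated loss of the comparator. We obtain both with the specialist technique (Freund et al., 1997; Blum and Mansour, 2007).

> **Algorithm 2: Regression at a node $v$ of level $l$**
>
> In round $t$:
> 1. Let $U_t=2^{\lceil\log_2W_t(v)\rceil}$. If $t=1$ or $U_t\ne U_{t-1}$, reset $w(f,i)=1$ for all $f\in\mathcal G_l$ and $i\in\{0,1\}$.
> 2. With $c_t^0=1$ and $c_t^1=\rho_t(v)/U_t$, predict
> $$\hat\mu_t(v)=\frac{\sum_{f,i}w(f,i)\,c_t^i\,f(z_t)}{\sum_{f,i}w(f,i)\,c_t^i}.$$
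> 3. Let $X_t(f)=(\hat\mu_t(v)-\xi_v(o_t))^2-(f(z_t)-\xi_v(o_t))^2$. Multiply $w(f,i)$ by $\exp\big(c_t^iX_t(f)/(8B_l^2)\big)$.

Write $\mathrm{err}_t(v)=(\hat\mu_t(v)-\mu_v(z_t))^2$.

**Lemma 2.** *For every node $v$,*
$$\mathbb E\sum_t\rho_t(v)\,\mathrm{err}_t(v)\le4R_v\,\mathbb E[W_T(v)]+4\epsilon^2\,\mathbb E\sum_t\rho_t(v),\tag{2}$$
$$\mathbb E\sum_t\mathrm{err}_t(v)\le R_v\Big(1+\log_2\frac1{\rho_1(v)}\Big)+4\epsilon^2T.\tag{3}$$

### 4.2 The Tree Update and the Bound on Est

Since $|\hat\mu_t(v)|\le B_l$, we have $|g_t|\le4$. Within a node of level $l$, the function $g_t$ varies by at most $2\sum_{j>l}B_j\le2^{2-l}$. The next lemma turns these two properties into stability.

**Lemma 3.** *Suppose that $|g|\le4$ and that $g$ varies by at most $2^{2-l}$ within each node of level $l$. Then for all distributions $\rho,\rho'$ on the leaves,*
$$\tfrac18\langle\rho,g^2\rangle\le\langle\rho',g^2\rangle+D(\rho',\rho).$$

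**Lemma 4.** *For every leaf $h$, with $\delta_h$ the point mass at $h$, the update (1) satisfies*
$$\frac18\sum_t\langle\rho_t,g_t^2\rangle+\sum_v\iota_vW_T(v)\le\sum_tg_t(h)^2+D(\delta_h,\rho_1)+\sum_{v\ni h}\iota_v\Big(1+\log\frac1{\rho_1(v)}\Big).$$

The three lemmas are proved in Appendix C. We now combine them. By the Cauchy–Schwarz inequality, every leaf satisfies
$$(g_t(h)-m_h(z_t))^2\le(L+1)\sum_{v\ni h}\mathrm{err}_t(v).\tag{4}$$
Average (4) over $h\sim\rho_t$ and apply (2). Since $\sum_v\rho_t(v)=L+1$ and $8(L+1)R_v=16\iota_v$,
$$\mathbb E[\mathbf{Est}]\le16\,\mathbb E\Big[\frac18\sum_t\langle\rho_t,g_t^2\rangle+\sum_v\iota_vW_T(v)\Big]+8(L+1)^2\epsilon^2T.$$
By Lemma 4 and the bound $\rho_1(v)\ge1/(LN_l)$, the bracket is at most $\sum_tg_t(h)^2+O(L\mathcal C\log(2M))$. By (3) and (4),
$$\mathbb E\sum_tg_t(h)^2\le2\,\mathbb E\sum_tm_h(z_t)^2+O\big(L\mathcal C\log(2M)+L^2\epsilon^2T\big).$$
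This proves our main upper bound, which does not require realizability.

**Theorem 5.** *Under Assumptions 1 and 2, for every adaptive adversary and every leaf $h$, Algorithm 1 satisfies*
$$\mathbb E[\mathbf{Est}]\le32\,\mathbb E\sum_{t=1}^Tm_h(z_t)^2+O\big(L^2\epsilon^2T+L\,\mathcal C\log(2M)\big).$$

## 5 Applications

### 5.1 Finite and Nonparametric Classes

**Theorem 6.** *Under Assumptions 1–3, Algorithm 1 has the following guarantees against adaptive adversaries.*

*(a) For finite classes, $\mathbb E[\mathbf{Est}]\lesssim\log(2|\mathcal H|)\log(2|\mathcal F|)$.*

*(b) For entropy exponents $p,q$, $\mathbb E[\mathbf{Est}]\lesssim T^{r/(r+2)}\log^2T$, where $r=q+(p-2)_+$.*

*Proof.* For (a), take $L=1$ and $\epsilon=0$, and let every member of $\mathcal H$ be a leaf. Apply Theorem 5 with $h=h^\star$.

For (b), take $L=\lceil(\log_2T)/(r+2)\rceil$ and $\epsilon=2^{-L}$. Let level $l$ be a minimal $2^{-l}$-cover of $\mathcal H$. Attach each node to a nearest node of the previous level, and discard nodes with no descendant at level $L$. Some leaf $h$ is within $\epsilon$ of $h^\star$, so $\|m_h\|_\infty\le\epsilon$. Moreover, $\log(2M)\lesssim\epsilon^{-q}$ and
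$$\mathcal C\lesssim\log(2L)+\sum_{l=0}^L2^{(p-2)l}\lesssim L\,\epsilon^{-(p-2)_+}.$$
Theorem 5 now gives $\mathbb E[\mathbf{Est}]\lesssim L^2(\epsilon^2T+\epsilon^{-r})$. ∎

### 5.2 Bellman Residuals

Consider an MDP with discount $\gamma$, rewards in $[0,1-\gamma]$ and Bellman operator $\mathcal T$. Let $\mathcal Q$ be a class of $[0,1]$-valued functions with $\mathcal T\mathcal Q\subseteq\mathcal Q$, $Q^\star\in\mathcal Q$ and sup-norm entropy $O(\delta^{-p})$. Take $z=(s,a)$, $\mathcal F=\frac12(\mathcal Q-\mathcal Q)$ and
$$\psi_Q(s,a,R,s')=\tfrac12\Big(Q(s,a)-R-\gamma\max_{a'}Q(s',a')\Big).$$
Theorem 6 applies with $q=p$ along any trajectory, with no mixing assumption. The cumulative squared Bellman residual is $\widetilde O(T^{p/(p+2)})$ for $p\le2$ and $\widetilde O(T^{1-1/p})$ for $p>2$. A squared-logarithm bound applied to a single cover gives only $T^{p/(p+1)}$.

## 6 An Efficient Algorithm for Linear Models

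In the linear model we estimate quadratic quantities by multiplying estimates from independent folds. This device is used in split-sample IV (Angrist and Krueger, 1995), and for squared mean Bellman errors by Liu et al. (2025).

A bound on the norm of the estimation error is not enough here. The error could align with each new instrument, which would cost an extra factor of $d$. To control it in every fixed direction, we take logarithmically many preconditioned gradient steps, each on fresh folds. Fresh randomness plays a similar role in iterative sketching (Pilanci and Wainwright, 2016).

> **Algorithm 3: Split-sample refinement**
>
> Set $n=\lceil2\log T\rceil$, $J=2n+2$, $\lambda=8\log(JkT^4)$ and $\kappa=C_0J\lambda\sqrt{dk}$, where $C_0$ is a large absolute constant. Assign each round independently and uniformly to one of $J$ folds.
>
> In round $t$, let $I_j$ be the set of earlier rounds in fold $j$, and let $S=\sum_{s<t}z_sz_s^\top$.
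> 1. For each $j$, compute $V_j=\lambda I+\sum_{s\in I_j}z_sz_s^\top$ and
> $$\hat A_j=S^{1/2}V_j^{-1}\sum_{s\in I_j}z_sx_s^\top,\qquad \hat y_j=S^{1/2}V_j^{-1}\sum_{s\in I_j}z_sy_s.$$
> 2. Set $\hat\Sigma=\frac12(\hat A_{J-1}^\top\hat A_J+\hat A_J^\top\hat A_{J-1})+\kappa I$. If $\hat\Sigma$ is singular, output $0$.
> 3. Set $b_0=0$. For $i=1,\dots,n$, set
> $$b_i=b_{i-1}-\tfrac23\hat\Sigma^{-1}\big(\hat A_{2i-1}^\top(\hat A_{2i}b_{i-1}-\hat y_{2i})+\kappa b_{i-1}\big).$$
> 4. Output $\beta_t=b_n$ if $\|b_n\|\le T$, and $0$ otherwise.

**Theorem 7.** *Under Assumption 4, Algorithm 3 satisfies $\mathbb E[\mathbf{Est}]\lesssim\sqrt{dk}\,\log^2T\,\log(kT)$.*

The proof is in Appendix D.

## 7 Lower Bounds and Comparison with i.i.d. Instruments

All our lower bounds for general classes come from one family of instances.

**Lemma 8.** *Let $n,K\ge1$ be integers and let $\alpha,\Delta\in(0,\frac12]$. There are IV classes with*
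$$|\mathcal H|=2^n,\quad\max_{h\in\mathcal H}\|h\|_\infty\le\Delta,\qquad|\mathcal F|=nK+1,\quad0\in\mathcal F,\quad\max_{f\in\mathcal F}\|f\|_\infty\le\alpha\Delta$$
*that have the following property. For every learner, proper or not, there are a model satisfying Assumptions 1–3 and an oblivious adversary such that*
$$\mathbb E[\mathbf{Est}]\ge\frac{\Delta^2}{40}\min\{\alpha^2T,\;n\log K\}.$$

The instance has $n$ stages, and each stage halves the set of plausible hypotheses, as in Littlestone (1988). Within a stage, the wrong half violates the moment condition only through one of $K$ orthogonal patterns. The two halves cannot be told apart until that pattern is found. This takes about $\alpha^{-2}\log K$ rounds, and the search starts over in the next stage. The test class stays small because each hypothesis involves the pattern of only one stage.

**Theorem 9.** *The following bounds hold for IV regression against oblivious adversaries.*

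*(a) If $N\ge2$ and $M\ge4\log_2^2N$, there are classes with $|\mathcal H|\le N$ and $|\mathcal F|\le M$ on which every learner has worst-case expected error $\Omega(\min\{T,\log N\log M\})$.*

*(b) For all $p,q>0$ and all sufficiently large $T$, there are classes with entropy exponents $p,q$ on which every learner has worst-case expected error $\Omega(T^{r/(r+2)})$, where $r=q+(p-2)_+$. For $p\le2$, this holds even with i.i.d. instruments.*

*(c) Under Assumption 4, if $k\ge100$ and $T\ge k^2$, every learner that outputs vectors $\beta_t\in\mathbb R^d$ has worst-case expected error $\Omega(\sqrt{dk})$.*

For fixed $d$, part (c) agrees with the $\sqrt k$ threshold known for many weak instruments (Chao and Swanson, 2005; Mikusheva and Sun, 2022).

The product in part (a) is not an artifact of the projected error or of weak instruments. By Jensen's inequality, the lower bounds also hold for the structural error $(h(x_t)-h^\star(x_t))^2$. In the instance for part (a), the mean structural error of each $h\in\mathcal H$ is at most $8$ times its mean projected error, in every stage.

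With i.i.d. instruments, the product in Theorem 5 becomes a sum.

**Theorem 10.** *Suppose that Assumptions 1 and 2 hold, the instruments are i.i.d., and some leaf $h$ has $\|m_h\|_\infty\le\epsilon$. Then there is a proper learner with*
$$\mathbb E[\mathbf{Est}]\lesssim L^2\epsilon^2T+L\big(\mathcal C+\log(2M)\big)\log T.$$
*Under Assumption 3 with entropy exponents $p,q$, this gives $\widetilde O(T^{r_0/(r_0+2)})$, where $r_0=\max\{q,p-2\}$.*

We have $r_0=r$ for $p\le2$ and $r_0<r$ for $p>2$. So adversarial instruments are polynomially harder than i.i.d. instruments exactly when $p>2$. The proofs for this section are in Appendix E.

## 8 Conclusion

We determined the minimax error of online IV regression for finite classes up to constants, and for entropy classes and linear models up to logarithmic factors. In general, the complexities of the hypothesis class and the test class add for i.i.d. instruments and multiply for adversarial ones. It remains open to replace sup-norm entropy by sequential entropy, to find an oracle-efficient version of Algorithm 1, and to determine the linear rate against adaptive adversaries.

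# Appendices

## A Error Bound Comparison with Previous Work

The last column gives the exponent $r$ in $\widetilde O(T^{r/(r+2)})$. The two rows marked † were stated for Bellman errors, where a single class plays both roles.

| Result | Instruments | Finite classes | Exponent |
|---|---|---|---|
| Dikkala et al. (2020), refit each round | i.i.d. | $\log(\lvert\mathcal H\rvert\lvert\mathcal F\rvert)\log T$ | via critical radii |
| Theorem 10 | i.i.d. | $\log(\lvert\mathcal H\rvert\lvert\mathcal F\rvert)\log T$ | $\max\{q,p-2\}$ |
| Foster et al. (2023)† | adaptive | $\widetilde O(T^{1/3})$ | – |
| Liu et al. (2025)† | adaptive | $\log^2\lvert\mathcal H\rvert$ | – |
| Product bound on a single cover | adaptive | – | $p+q$ |
| Theorem 6 | adaptive | $\log\lvert\mathcal H\rvert\log\lvert\mathcal F\rvert$ | $q+(p-2)_+$ |
| Theorem 9 (lower bound) | oblivious | $\log\lvert\mathcal H\rvert\log\lvert\mathcal F\rvert$ | $q+(p-2)_+$ |

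For linear models, Della Vecchia and Basu (2025) prove a bound of order $dk\log^2T$. It concerns the structural error and depends on a relevance parameter, so it is not directly comparable with Theorem 7.

## B Concentration Inequalities

**Lemma 11.**

*(a) (Tropp, 2012.) Let $X_i$ be independent $k\times k$ matrices with $0\preceq X_i\preceq I/\lambda$ and $\sum_i\mathbb EX_i=I$. Then $\sum_iX_i\succeq I/2$ with probability at least $1-ke^{-\lambda/8}$.*

*(b) (Chernoff bound; Hsu et al., 2012.) Let $w\in\mathbb R^k$ be $s^2$-subgaussian and let $x>0$. For fixed $a$, $|\langle a,w\rangle|\le s\|a\|\sqrt{2x}$ with probability at least $1-2e^{-x}$. Also, $\|w\|^2\le s^2(2k+3x)$ with probability at least $1-e^{-x}$.*

*(c) (Vershynin, 2012.) There is a set of at most $9^d$ unit vectors in $\mathbb R^d$ over which $\max_v|v^\top Ev|\ge\frac12\|E\|_{\rm op}$ for every symmetric $E$.*

*(d) (Vershynin, 2012.) For $k\ge d$, the singular values of a $k\times d$ standard Gaussian matrix all lie within $\sqrt d+x$ of $\sqrt k$ with probability at least $1-2e^{-x^2/2}$.*

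## C Omitted Details in Section 4

**Proof of Lemma 2.** Let $\eta=1/(8B_l^2)$. For $|\xi|\le B_l$, the map $a\mapsto e^{-\eta(a-\xi)^2}$ is concave on $[-B_l,B_l]$. Jensen's inequality and the definition of $\hat\mu_t(v)$ therefore give
$$\sum_{f,i}w(f,i)\,c_t^i\,e^{\eta X_t(f)}\le\sum_{f,i}w(f,i)\,c_t^i.$$
Since $e^{cx}\le1-c+ce^x$ for $c\in[0,1]$, the update does not increase $\sum_{f,i}w(f,i)$. After a reset this sum is at most $2M^2$. Hence, on each run of rounds between resets,
$$\sum_tc_t^iX_t(f_v)\le R_v\qquad\text{for }i\in\{0,1\}.$$

Different runs use different values of $U_t$, and each value is a power of two in $[\rho_1(v),1]$. So there are at most $1+\log_2(1/\rho_1(v))$ runs, and their values sum to at most $2U_T\le4W_T(v)$. Summing over runs gives, on every sample path,
$$\sum_t\rho_t(v)X_t(f_v)\le4R_vW_T(v),\qquad\sum_tX_t(f_v)\le R_v\Big(1+\log_2\frac1{\rho_1(v)}\Big).$$

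Given the history and $z_t$, both $\rho_t(v)$ and $\hat\mu_t(v)$ are fixed. The conditional mean of $X_t(f_v)$ is
$$\mathrm{err}_t(v)-(f_v(z_t)-\mu_v(z_t))^2\ge\mathrm{err}_t(v)-4\epsilon^2.$$
Taking expectations proves (2) and (3). ∎

**Proof of Lemma 3.** For $\tau\in(0,2]$, let $l(\tau)$ be the smallest $l\in\{1,\dots,L\}$ with $2^{2-l}\le\tau$, or $L$ if there is none. Then $\tau\le2^{3-l(\tau)}$. Also, $g$ varies by at most $\tau$ within each node of level $l(\tau)$. When $l(\tau)=L$, this holds because the nodes are single leaves.

Let $A$ be the union of the nodes at level $l(\tau)$ that contain a leaf with $|g|>2\tau$. Then
$$\{|g|>2\tau\}\subseteq A\subseteq\{|g|>\tau\}.$$
On any level $l$, we have $\sum_v(\sqrt{\rho(v)}-\sqrt{\rho'(v)})^2\le\mathrm{KL}_l(\rho',\rho)$. By the triangle inequality,
$$\sqrt{\rho(A)}\le\sqrt{\rho'(A)}+\sqrt{\mathrm{KL}_{l(\tau)}(\rho',\rho)}.$$
Thus $\rho(|g|>2\tau)\le2\rho'(|g|>\tau)+2\,\mathrm{KL}_{l(\tau)}(\rho',\rho)$. Integrating over $\tau$,
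$$\begin{aligned}\langle\rho,g^2\rangle&=\int_0^28\tau\,\rho(|g|>2\tau)\,d\tau\\&\le8\langle\rho',g^2\rangle+\sum_{l=1}^L16\,\mathrm{KL}_l(\rho',\rho)\int_0^{2^{3-l}}\tau\,d\tau\\&=8\langle\rho',g^2\rangle+8D(\rho',\rho).\qquad∎\end{aligned}$$

**Proof of Lemma 4.** The objective in (1) is strictly convex. Its minimizer has full support, because $\rho_t$ does and $\mathrm{KL}_L$ has infinite slope at the boundary.

At $\rho_{t+1}$, the gradient of the penalty is the vector
$$b_t(h')=\sum_{v\ni h'}\iota_v\log\frac{W_{t+1}(v)}{W_t(v)}.$$
The function $D$ is the Bregman divergence of $\sum_{l=1}^L4^{3-l}\sum_{v\text{ at level }l}\rho(v)\log\rho(v)$. First-order optimality and the three-point identity give
$$\langle\rho_{t+1}-\delta_h,\;g_t^2+b_t\rangle\le D(\delta_h,\rho_t)-D(\delta_h,\rho_{t+1})-D(\rho_{t+1},\rho_t).\tag{5}$$

If $W_{t+1}(v)>W_t(v)$, then $\rho_{t+1}(v)=W_{t+1}(v)$. The inequality $a\log(a/W)\ge a-W$ thus gives
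$$\langle\rho_{t+1},b_t\rangle\ge\sum_v\iota_v\big(W_{t+1}(v)-W_t(v)\big).$$
The comparator's penalty telescopes, so $\sum_tb_t(h)\le\sum_{v\ni h}\iota_v\log(1/\rho_1(v))$. Finally, $\sum_v\iota_vW_1(v)=\sum_{v\ni h}\iota_v$, since $\iota_v$ depends only on the level of $v$.

Sum (5) over $t$ and insert these three facts. Lemma 3 with $(\rho,\rho')=(\rho_t,\rho_{t+1})$ and the bound $W_{T+1}\ge W_T$ complete the proof. ∎

## D Omitted Details in Section 6

**Proof of Theorem 7.** Fix a round $t$, and define
$$c=2J,\qquad A=S^{1/2}\Theta,\qquad G=A^\top A,\qquad\Sigma=G+\kappa I,\qquad\bar\beta=\Sigma^{-1}G\beta.$$
These quantities are deterministic because the adversary is oblivious. Write $\|v\|_\Sigma^2=v^\top\Sigma v$. We have $\bar\beta-\beta=-\kappa\Sigma^{-1}\beta$, and
$$\|\bar\beta-\beta\|_\Sigma^2\le\kappa,\qquad\|\bar\beta\|_\Sigma^2\le\beta^\top G\beta\le T,\qquad\|\bar\beta\|\le1.$$

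*Step 1: the folds are balanced.* Let $\bar V=\lambda I+S/J$. The matrix $\bar V^{-1/2}V_j\bar V^{-1/2}$ has mean $I$. It is a sum of independent positive semidefinite terms of norm at most $1/\lambda$, once its deterministic part is cut into $\lceil\lambda\rceil$ equal pieces. By Lemma 11(a), with probability at least $1-T^{-4}$ we have $S\preceq cV_j$ for all $j$. Condition on such a fold assignment.

Let $\Gamma_j=S^{1/2}V_j^{-1}$, so that $\Gamma_jV_j\Gamma_j^\top\preceq cI$. Decompose
$$\hat A_j=A+E_j+Z_j,\qquad E_j=-\lambda\Gamma_j\Theta,\qquad Z_j=\Gamma_j\sum_{s\in I_j}z_su_s^\top.$$
Then $\|E_j\|_{\rm op}^2\le c\lambda\le\kappa$, and $Z_jv$ is $c\|v\|^2$-subgaussian for each fixed $v$. Likewise, for each fixed $b$,
$$\hat A_jb-\hat y_j=(A+E_j)(b-\beta)+\Gamma_j\sum_{s\in I_j}z_s\big(u_s^\top(b-\beta)-e_s\big),\tag{6}$$
and the last term is $c(1+\|b-\beta\|^2)$-subgaussian. Different folds are independent.

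*Step 2: the preconditioner is accurate.* Fix $v$ with $\|v\|_\Sigma=1$, so that $\|Av\|\le1$ and $\|v\|^2\le1/\kappa$. Expand
$$v^\top(\hat\Sigma-\Sigma)v=\langle\hat A_{J-1}v,\hat A_Jv\rangle-\|Av\|^2.$$
Apply Lemma 11(b) to the two linear noise terms, to $\|Z_Jv\|$, and to $\langle Z_{J-1}v,Z_Jv\rangle$ given $Z_J$. With probability at least $1-7e^{-x}$,
$$|v^\top(\hat\Sigma-\Sigma)v|\lesssim\sqrt{\frac{c\lambda}\kappa}+\sqrt{\frac{cx}\kappa}+\frac c\kappa\sqrt{x(k+x)}.$$
Take $x=\log(7\cdot9^dT^4)\lesssim d\lambda$. Since $d\le k$, the right side is $O(C_0^{-1/2})$. By Lemma 11(c), for large $C_0$,
$$\tfrac23\Sigma\preceq\hat\Sigma\preceq\tfrac43\Sigma$$
with probability at least $1-T^{-4}$. Condition also on data in folds $J-1$ and $J$ for which this holds.

*Step 3: the gradient error is small in each direction.* Fix $i$ and condition on $b=b_{i-1}$, which is independent of folds $2i-1$ and $2i$. Define
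$$\eta_i=\hat A_{2i-1}^\top(\hat A_{2i}b-\hat y_{2i})-G(b-\beta),\qquad\Lambda=1+\|b-\beta\|_\Sigma^2/\kappa.$$
For $\|v\|_\Sigma=1$, equation (6) gives
$$v^\top\eta_i=\langle a+w,\;a'+w'\rangle-\langle Av,A(b-\beta)\rangle,$$
where $a=(A+E_{2i-1})v$ and $a'=(A+E_{2i})(b-\beta)$. These satisfy $\|a\|^2\le2$ and $\|a'\|^2\le2\kappa\Lambda$. The vectors $w,w'\in\mathbb R^k$ are independent and centered, with covariances at most $(c/\kappa)I$ and $c\Lambda I$.

The mean of $v^\top\eta_i$ has absolute value at most $3\sqrt{c\lambda/\kappa}\,\|b-\beta\|_\Sigma$. Its variance is
$$\mathbb E\langle a,w'\rangle^2+\mathbb E\langle w,a'\rangle^2+\mathbb E\langle w,w'\rangle^2\le(4c+c^2k/\kappa)\Lambda.$$
Therefore
$$\mathbb E[(v^\top\eta_i)^2\mid b_{i-1}]\le\sigma^2\Lambda,\qquad\text{where }\sigma^2=9c\lambda+4c+c^2k/\kappa.\tag{7}$$
For large $C_0$, we have $\sigma^2d\le\kappa/16$.

*Step 4: the iteration contracts.* Let $\delta_i=\Sigma^{1/2}(b_i-\bar\beta)$ and $Q=\frac23\Sigma^{1/2}\hat\Sigma^{-1}\Sigma^{1/2}$. Under our conditioning, $Q$ is fixed and $I/2\preceq Q\preceq I$. Since $G(b-\beta)+\kappa b=\Sigma(b-\bar\beta)$,
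$$\delta_i=(I-Q)\delta_{i-1}-Q\Sigma^{-1/2}\eta_i.\tag{8}$$

Put $\tau_i=(\mathbb E\|\delta_i\|^2)^{1/2}$. In (7) we have $\sqrt\Lambda\le2+\|\delta_{i-1}\|/\sqrt\kappa$. Summing (7) over a $\Sigma$-orthonormal basis and using Minkowski's inequality,
$$\tau_i\le\tfrac12\tau_{i-1}+\sigma\sqrt d\,\big(2+\tau_{i-1}/\sqrt\kappa\big)\le\tfrac34\tau_{i-1}+\tfrac12\sqrt\kappa.$$
Hence $\tau_i\le(3/4)^i\sqrt T+2\sqrt\kappa$.

Now unroll (8) along a fixed unit vector $v$ and apply (7) to each term. Since $(3/4)^n\sqrt T\le1$ and $\sigma,\kappa\ge1$,
$$\big(\mathbb E\langle v,\delta_n\rangle^2\big)^{1/2}\le2^{-n}\sqrt T+\sum_{i=1}^n2^{i-n}\sigma\big(4+(3/4)^{i-1}\sqrt T\big)\le13\sigma.\tag{9}$$

*Step 5: summing over rounds.* The bound on $\tau_n$ gives $\mathbb E\|b_n\|^2=O(1)$. So truncation has conditional probability $O(T^{-2})$, and it costs at most $1$. The events in Steps 1 and 2 fail with probability at most $2T^{-4}$, and the error is then at most $(T+1)^2$. Over all rounds, these cases contribute $O(1)$.

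Restore the index $t$ and put $\pi_t=\Theta^\top z_t$. Then $\|\pi_t\|\le1$, $\Sigma_1=\kappa I$ and $\Sigma_{t+1}=\Sigma_t+\pi_t\pi_t^\top$. By (9),
$$\mathbb E[\mathbf{Est}]\lesssim1+\sigma^2\sum_t\pi_t^\top\Sigma_t^{-1}\pi_t+\kappa^2\sum_t(\pi_t^\top\Sigma_t^{-1}\beta)^2.$$
Each term of the first sum is at most $1$, so that sum is at most $2\log(\det\Sigma_{T+1}/\det\Sigma_1)\le2d\log(1+T)$. By the Sherman–Morrison formula, the second sum is at most
$$2\sum_t\beta^\top(\Sigma_t^{-1}-\Sigma_{t+1}^{-1})\beta\le2/\kappa.$$
Thus $\mathbb E[\mathbf{Est}]\lesssim\kappa\log T$, which is the claimed bound. ∎

## E Omitted Details in Section 7

### E.1 Proof of Lemma 8

**The classes.** An instrument is a triple $z=(j,a,s)$ with $j\in[n]$, $a\in\{\pm1\}$ and $s\in\{\pm1\}^K$. A treatment is a triple $x=(u,w_0,w_1)$, where $u$ is a binary string of length less than $n$ and $w_0,w_1\in\{\pm1\}$.

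The class $\mathcal H$ contains, for each $\omega\in\{0,1\}^n$, the function
$$h_\omega(u,w_0,w_1)=\begin{cases}\Delta\,w_{\omega_{|u|+1}}&\text{if $u$ is a prefix of $\omega$},\\0&\text{otherwise.}\end{cases}$$
The class $\mathcal F$ contains $0$ and, for each $j_0\in[n]$ and $i\in[K]$, the function
$$f_{j_0,i}(j,a,s)=\begin{cases}0&j<j_0,\\ \alpha\Delta\,s_i&j=j_0,\\-\alpha\Delta\,a&j>j_0.\end{cases}$$

**The models.** Draw $\omega\in\{0,1\}^n$ and $i_1,\dots,i_n\in[K]$ independently and uniformly. Given $z=(j,a,s)$, let $y=\alpha\Delta a$ and $x=(\omega_{<j},w_0,w_1)$. The signs $w_0,w_1$ are conditionally independent, with
$$\mathbb E[w_{\omega_j}\mid z]=\alpha a,\qquad\mathbb E[w_{1-\omega_j}\mid z]=\alpha(a+s_{i_j}).$$
These means lie in $[-1,1]$. We have $m_{h_\omega}=0$. If $\omega'$ first differs from $\omega$ at position $j_0$, then $m_{h_{\omega'}}=f_{j_0,i_{j_0}}$. So Assumptions 1–3 hold.

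**The instruments.** Each stage has $m=1+\lfloor(\log K)/(4\alpha^2)\rfloor$ rounds. In stage $j$, the instruments are $(j,a,s)$, with $(a,s)$ drawn uniformly and independently in each round. If rounds remain after stage $n$, they follow the law of stage $n$. The entire sequence can be drawn in advance.

Fix a round $t\le\min\{T,nm\}$ in stage $j$, preceded by $\tau\le m-1$ rounds of that stage. Condition on $\omega_{<j}$, on the data from earlier stages, and on the learner's internal randomness, including the randomness used to draw $\hat h\sim\rho_t$. Then $(\omega_j,i_j)$ is still uniform, and $\hat h$ is a function of the $\tau$ observations from the current stage.

**No predictor is good for both values of $\omega_j$.** Any function of two signs can be expanded as
$$\hat h(\omega_{<j},w_0,w_1)=c+c_0w_0+c_1w_1+c'w_0w_1.$$
If $\omega_j=b$, then
$$m_{\hat h}(j,a,s)=(c+c'\alpha^2)+\alpha(c_0+c_1-\Delta)\,a+\alpha c_{1-b}\,s_{i_j}+c'\alpha^2\,as_{i_j}.$$
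The functions $1$, $a$, $s_{i_j}$ and $as_{i_j}$ are orthonormal under the fresh instrument. The mean error in round $t$ is therefore at least
$$\ell_b=\alpha^2\big[(c_0+c_1-\Delta)^2+c_{1-b}^2\big].$$
With $\bar c=c_0+c_1$, we have
$$\ell_0+\ell_1\ge\alpha^2\big[2(\bar c-\Delta)^2+\tfrac12\bar c^2\big]\ge\tfrac25\alpha^2\Delta^2.\tag{10}$$

**The two values of $\omega_j$ are hard to distinguish.** Let $P_b$ be the law of the $\tau$ observations given $\omega_j=b$, averaged over $i_j$. Let $P_\circ$ be their law when both signs have conditional mean $\alpha a$.

Given $\omega_j=b$ and $i_j=i$, the likelihood ratio of one observation with respect to $P_\circ$ is
$$Y_i=1+\frac{\alpha s_iw_{1-b}}{1+\alpha aw_{1-b}}.$$
Under $P_\circ$, the vector $s$ is independent of $(a,w_0,w_1)$. Hence
$$\mathbb E_\circ[Y_iY_{i'}]=1+\mathbf 1\{i=i'\}\frac{\alpha^2}{1-\alpha^2}.$$
Since $\alpha^2\le1/4$ and $\tau\le(\log K)/(4\alpha^2)$,
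$$\chi^2(P_b,P_\circ)=\frac1K\Big[\Big(1+\frac{\alpha^2}{1-\alpha^2}\Big)^\tau-1\Big]\le\frac{K^{1/3}-1}K\le\frac4{27}.$$
The bound $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and the triangle inequality give $\mathrm{TV}(P_0,P_1)\le\sqrt{4/27}<\frac12$.

**Combining the bounds.** By (10), the expected error in round $t$ is at least
$$\tfrac12\big(\mathbb E_{P_0}\ell_0+\mathbb E_{P_1}\ell_1\big)\ge\tfrac15\alpha^2\Delta^2\big(1-\mathrm{TV}(P_0,P_1)\big)\ge\tfrac1{10}\alpha^2\Delta^2.$$
Sum over the first $\min\{T,nm\}$ rounds and use $m\ge(\log K)/(4\alpha^2)$. Some fixed model and instrument sequence attain at least this average. ∎

### E.2 Proof of Theorem 9

**Part (a).** Apply Lemma 8 with $\alpha=\Delta=\frac12$, $n=\lfloor\log_2N\rfloor$ and $K=\lfloor(M-1)/n\rfloor$. The condition $M\ge4\log_2^2N$ gives $K\ge\sqrt M$.

**Part (b).** Let $\epsilon=T^{-1/(r+2)}$ and $K=\lfloor\exp(\epsilon^{-q}/2)\rfloor$. Choose
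$$(n,\alpha,\Delta)=\begin{cases}(1,\;2\epsilon,\;\tfrac12)&\text{if }p\le2,\\ (\lfloor(4\epsilon)^{-p}\rfloor,\;\tfrac12,\;2\epsilon)&\text{if }p>2.\end{cases}$$
In both cases, $\mathcal H$ has diameter at most $2\Delta$ and $\log|\mathcal H|\le(2\Delta)^{-p}$. Hence $\log\mathcal N(\mathcal H,\delta)\le\delta^{-p}$ for all $\delta$.

The class $\mathcal F$ contains $0$ and lies within $\alpha\Delta=\epsilon$ of it. For large $T$, we also have $\log(nK+1)\le\epsilon^{-q}$. Hence $\log\mathcal N(\mathcal F,\delta)\le\delta^{-q}$ for all $\delta$.

Lemma 8 gives error $\Omega(\min\{\epsilon^2T,\epsilon^{-r}\})=\Omega(T^{r/(r+2)})$. When $n=1$, the instruments in Appendix E.1 are i.i.d.

**Part (c).** We use only $d'=\lceil d/100\rceil\le k/16$ treatment coordinates and set the others to zero. Norms below are taken over these coordinates.

Draw $\beta$ uniformly from $\{\pm1/\sqrt{d'}\}^{d'}$. Draw the entries of $\Theta\in\mathbb R^{k\times d'}$ independently from $N(0,\alpha^2)$, where $\alpha^2=\sqrt{d'k}/(16T)$. Let the $z_t$ be i.i.d. uniform over the standard basis, and let
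$$x_t=\Theta^\top z_t+u_t,\qquad y_t=z_t^\top\Theta\beta+v_t,\qquad(u_t,v_t)\sim N(0,I/4).$$
Then $e_t=v_t-\beta^\top u_t$, and $(u_t,e_t)$ is $1$-subgaussian.

Let $\mathcal E$ be the event that all singular values of $\Theta$ lie in $[\alpha\sqrt k/2,\,2\alpha\sqrt k]$. Lemma 11(d) with $x=\sqrt k/4$ gives $\Pr(\mathcal E)\ge0.9$. On $\mathcal E$ we have $\|\Theta\|_{\rm op}\le1$, because $T\ge k^2$.

We bound the information that all $T$ observations carry about one sign of $\beta$, with $\Theta$ integrated out. The law of $(z_t,x_t)_{t\le T}$ does not depend on $\beta$, so we condition on these variables. Suppose that basis vector $i$ occurs $n_i$ times. Row $i$ of $\Theta$ then has an isotropic Gaussian posterior, whose mean $\hat\Theta_i$ satisfies $\mathbb E[\hat\Theta_{ij}^2\mid n_i]\le4n_i\alpha^4$.

The $n_i$ corresponding outcomes are jointly Gaussian with common mean $\beta^\top\hat\Theta_i$, and are independent across $i$. Their covariance is at least $I/4$, and it depends on $\beta$ only through $\|\beta\|=1$. Flipping coordinate $j$ of $\beta$ thus changes the law of the data by a KL divergence of at most
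$$\mathbb E\sum_i2n_i\cdot\frac{4\hat\Theta_{ij}^2}{d'}\le\frac{32\alpha^4}{d'}\,\mathbb E\sum_in_i^2\le\frac{64\alpha^4T^2}{d'k}=\frac14.$$

By Pinsker's inequality, each coordinate of $\beta_t$ fails to have the correct sign with probability at least $0.3$. So with probability at least $0.2$, at least a tenth of the coordinates fail, and then $\|\beta_t-\beta\|^2\ge0.1$. This happens together with $\mathcal E$ with probability at least $0.1$. Since $z_t$ is independent of $(\Theta,\beta,\beta_t)$,
$$\mathbb E[\mathbf{Est}\cdot\mathbf 1_{\mathcal E}]=\frac1k\sum_t\mathbb E\big[\|\Theta(\beta_t-\beta)\|^2\,\mathbf 1_{\mathcal E}\big]\ge\frac{T\alpha^2}{400}=\Omega(\sqrt{dk}).$$
Some fixed $\Theta$ in $\mathcal E$, vector $\beta$ and instrument sequence attain this bound. ∎

### E.3 Proof of Theorem 10

After $n\ge1$ rounds, let $\|\cdot\|_n$ be the empirical $L_2$ norm on the instruments and $\|\cdot\|_2$ the population norm. At each node $v$ of level $l$, let $\hat f_v\in\mathcal G_l$ be the least-squares fit to the labels $\xi_v(o_s)$. Put $\hat g_h=\sum_{v\ni h}\hat f_v$. The learner outputs a leaf $\hat h$ that minimizes $\|\hat g_h\|_n$.

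Fix $\delta\in(0,\frac12)$ and condition on the instruments. By the definition of least squares,
$$\|\hat f_v-\mu_v\|_n^2\le4\epsilon^2+\frac2n\sum_{s\le n}\big(\xi_v(o_s)-\mu_v(z_s)\big)(\hat f_v-f_v)(z_s).$$
Apply Hoeffding's inequality with a union bound over all nodes and all members of $\mathcal G_l$. With probability at least $1-\delta$, at every node the last term is at most
$$2B_l\,\|\hat f_v-f_v\|_n\sqrt{\frac{2\log((L+1)N_lM^2/\delta)}n}.$$
Use $\|\hat f_v-f_v\|_n\le\|\hat f_v-\mu_v\|_n+2\epsilon$, solve the resulting quadratic inequality, and sum along paths as in (4). This gives
$$\max_h\|\hat g_h-m_h\|_n^2\lesssim\zeta,\qquad\text{where }\zeta=L^2\epsilon^2+\frac Ln\Big(\mathcal C+\log\frac{2M}\delta\Big).$$
Some leaf has $\|m_h\|_\infty\le\epsilon$, so the choice of $\hat h$ implies $\|m_{\hat h}\|_n^2\lesssim\zeta$.

By the multiplicative Chernoff bound, with probability at least $1-\delta$ every $f\in\mathcal F_\epsilon$ satisfies
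$$\|f\|_2^2\le2\|f\|_n^2+\frac{8\log(M/\delta)}n.$$
Since $m_{\hat h}$ is within $\epsilon$ of some such $f$, we obtain $\|m_{\hat h}\|_2^2\lesssim\zeta$.

The estimator does not depend on $\delta$, so we may integrate this tail bound and sum over $n<T$. The first round costs at most $1$. This proves the first claim. The second follows from the tree in the proof of Theorem 6(b), with $r_0$ in place of $r$. ∎
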